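# SHARP STEP SIZES FOR AN AVERAGED ALGORITHM FOR SYSTEMS OF GENERALIZED EQUILIBRIUM PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Abkar, Shekarbaigi and Aghamohammadi solve a system of generalized equilibrium problems by a viscosity algorithm that averages forward-backward steps of a common length. Their proof needs this length to stay below twice the smallest modulus of inverse strong monotonicity. For systems of at least two problems, we find the supremum of the admissible step bounds, with and without their fixed point constraints. We then consider gradients of smooth convex functions, without fixed point constraints. For moduli in an explicit range, the optimal bound is given by their harmonic mean, although the iteration map need not be quasi-nonexpansive. This range is exact when the smallest and largest moduli are each repeated. A four-dimensional example shows that the whole gain for gradients is lost if the steps are not required to vary slowly.

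**Keywords.** Generalized equilibrium problem; Viscosity algorithm; Optimal step size; Harmonic mean; Counterexample.

**2020 Mathematics Subject Classification.** 47H05, 47H09, 47J25.

## 1. Introduction

Throughout, $\mathscr H$ is a real Hilbert space and $\mathscr C\subset\mathscr H$ is nonempty, closed and convex. A mapping $A:\mathscr C\to\mathscr H$ is *$\mu$-inverse strongly monotone*, with modulus $\mu>0$, if
$$\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2,\quad\forall x,y\in\mathscr C.$$
Together with a bifunction $\Upsilon:\mathscr C\times\mathscr C\to\mathbb R$, it defines a *generalized equilibrium problem* [1, 2, 3], whose solution set is
$$GEP(\Upsilon,A)=\{x\in\mathscr C:\Upsilon(x,y)+\langle Ax,y-x\rangle\ge0,\ \forall y\in\mathscr C\}.$$
We consider $k\ge2$ such problems $(\Upsilon_j,A_j)$, with moduli $\mu_1\le\dots\le\mu_k$. The resolvent of $\Upsilon_j$ with parameter $r$ is written $T_{r,j}$ (see Section 2).

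In 2018, Abkar, Shekarbaigi and Aghamohammadi [4] extended a method of Zhang and Hao [5] from one problem to a system. Starting from $x_1\in\mathscr C$, they put
$$\begin{cases}\omega_n=\dfrac1k\sum_{j=1}^kT_{r_n,j}(x_n-r_nA_jx_n),\\[2mm] x_{n+1}=\beta_nx_n+(1-\beta_n)W_n\big(\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n\big).\end{cases}\tag{1.1}$$
Here $f:\mathscr C\to\mathscr C$ is a contraction with constant $\theta<1$, and $W_n$ is generated by nonexpansive mappings $S_1,S_2,\dots$. Without the fixed point constraints, the algorithm reads
$$x_{n+1}=\beta_nx_n+(1-\beta_n)\big(\alpha_nf(x_n)+(1-\alpha_n)\omega_n\big).\tag{1.2}$$
Let $\Omega=\bigcap_jGEP(\Upsilon_j,A_j)$, intersected with $\bigcap_iFix(S_i)$ in the case of (1.1). We always assume $\Omega\neq\emptyset$. The control conditions are:

**(P1)** $\alpha_n\in(0,1)$, $\alpha_n\to0$, $\sum_n\alpha_n=\infty$, $\;a\le\beta_n\le b<1$, $\;0<c\le r_n\le d$;

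**(P2)** $r_{n+1}-r_n\to0$.

As in [4], we take $a>0$ for (1.1). For (1.2) we also allow $a=0$. We write $\lambda=1-a$.

Theorem 3.1 of [4] gives strong convergence to $z=P_\Omega f(z)$ when $d<2\mu$. The number $\mu$ is not specified there, but the proof requires $\mu\le\mu_1$. How large can $d$ be?

One answer comes from the calculus of averaged mappings of Ogura and Yamada [6], extended to conically averaged mappings by Bartz, Dao and Phan [7] and by Giselsson and Moursi [8]. Put
$$\mathcal T_r=\frac1k\sum_{j=1}^kT_{r,j}(I-rA_j),\qquad \ell(r)=\frac1k\sum_{j=1}^k\frac{4\mu_j}{4\mu_j-r},$$
and let $\rho(\lambda)$ be the unique root of $\lambda\ell(r)=2$ in $(0,4\mu_1)$. Propositions 2.4 and 2.5 of [7] imply that $aI+\lambda\mathcal T_r$ is averaged for $r<\rho(\lambda)$. This is the largest range that we know how to obtain from earlier work. Huang, Ryu and Yin [9] showed that the composition constant of [6] is tight.

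A second candidate appears when $\mathscr C=\mathscr H$ and all $\Upsilon_j$ vanish. Then $\mathcal T_r$ is a forward step for $\frac1k\sum_jA_j$, which has the harmonic mean
$$\mu_H=\Big(\frac1k\sum_{j=1}^k\frac1{\mu_j}\Big)^{-1}$$
as a modulus. This suggests the bound $2\mu_H/\lambda$. Since $\frac4{4-s}-s=\frac{(s-2)^2}{4-s}$, it is strictly larger than $\rho(\lambda)$, unless $a=0$ and all moduli coincide. In general, the resolvents act before the average is taken, so this argument is unavailable. The outcome depends on the following hypothesis:

**(G)** each $A_j$ is the restriction to $\mathscr C$ of $\nabla\varphi_j$, where $\varphi_j:\mathscr H\to\mathbb R$ is convex and $\nabla\varphi_j$ is $1/\mu_j$-Lipschitz.

Fix $\mu_1,\dots,\mu_k$ and $a$. The *optimal bound* is the supremum of those $d$ for which $x_n\to z$ in every Hilbert space, for all data, starting points and control sequences satisfying the stated hypotheses. In this paper we prove the following values.

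| Bound | Algorithm | Hypotheses | Value |
|---|---|---|---|
| $R_W$ | (1.1) | (P1), (P2), with or without (G) | $\rho(1)$ |
| $R$ | (1.2) | (P1), (P2) | $\rho(\lambda)$ |
| $R_\nabla^0$ | (1.2) | (P1), (G) | $\rho(\lambda)$ |
| $R_\nabla$ | (1.2) | (P1), (P2), (G) | $2\mu_H/\lambda$, if (1.3) holds |

The condition in the last row is
$$\tfrac12\mu_H\le\lambda\mu_j\le\tfrac32\mu_H,\qquad j=1,\dots,k.\tag{1.3}$$
It is also necessary for $R_\nabla=2\mu_H/\lambda$ when $\mu_1=\mu_2$ and $\mu_{k-1}=\mu_k$. For arbitrary moduli it is necessary up to changes of order $1/k$ in its two constants. Outside (1.3) we give upper and lower estimates for $R_\nabla$, but do not determine it in general.

The lower estimates in the first three rows combine the calculus of [7, 8] with a standard viscosity argument. Our contributions are the last row and the divergent examples. In particular, (P2) is redundant in the range treated in [4], but it is indispensable beyond $\rho(\lambda)$. The opposite question, of resolvent parameters tending to zero, is studied for related viscosity methods in [10].

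## 2. Preliminaries

Every bifunction below satisfies the usual conditions, for all $x,y,w\in\mathscr C$:

**(C1)** $\Upsilon(x,x)=0$;

**(C2)** $\Upsilon(x,y)+\Upsilon(y,x)\le0$;

**(C3)** $\limsup_{t\downarrow0}\Upsilon(tw+(1-t)x,y)\le\Upsilon(x,y)$;

**(C4)** $\Upsilon(x,\cdot)$ is convex and lower semicontinuous.

We use the demiclosedness principle [11]: if $S:\mathscr C\to\mathscr C$ is nonexpansive, $x_n\rightharpoonup x$ and $x_n-Sx_n\to0$, then $Sx=x$. Also, a convex $\phi:\mathscr H\to\mathbb R$ with $s$-Lipschitz gradient satisfies [11, Theorem 18.15]
$$\phi(x)\ge\phi(y)+\langle\nabla\phi(y),x-y\rangle+\frac1{2s}\|\nabla\phi(x)-\nabla\phi(y)\|^2.\tag{2.1}$$

**Lemma 2.1.** [1, 2] *For $r>0$ and $x\in\mathscr H$ there is exactly one $u=T_rx\in\mathscr C$ with $\Upsilon(u,y)+\frac1r\langle y-u,u-x\rangle\ge0$ for all $y\in\mathscr C$. The mapping $T_r$ is firmly nonexpansive.*

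Adding two of these defining inequalities and using (C2) gives
$$\Big\langle\frac{x-T_rx}r-\frac{x'-T_{r'}x'}{r'},\,T_rx-T_{r'}x'\Big\rangle\ge0.\tag{2.2}$$

**Lemma 2.2.** *Let $A$ be $\mu$-inverse strongly monotone, and put $G_rx=x-T_r(x-rAx)$ for $x\in\mathscr C$.*

1. *We have $\|G_{r'}x-G_rx\|\le\frac{|r'-r|}r\|G_rx\|$.*
2. *The set $GEP(\Upsilon,A)$ is closed and convex. It contains $x$ whenever $x_n\rightharpoonup x$, $G_{r_n}x_n\to0$ and $\inf r_n>0$.*
3. *Let $z\in GEP(\Upsilon,A)$, $r/\mu\le s<4$ and $\varepsilon=1-s/4$. Define*
$$p(x)=\tfrac rs(Ax-Az),\qquad q(x)=G_rx-sp(x),\qquad D_r(x)=\langle G_rx,x-z\rangle.$$
*If $\hat p,\hat q$ are the increments of $p,q$ from $x\in\mathscr C$ to $x+h\in\mathscr C$, then*
$$\langle\hat p,h-\hat p\rangle\ge0,\qquad\langle\hat q,h-s\hat p-\hat q\rangle\ge0.\tag{2.3}$$
*Moreover, with $p=p(x)$ and $q=q(x)$,*
$$D_r(x)\ge Q+s\langle p,x-z-p\rangle\ge Q,\tag{2.4}$$
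*where $Q=s\|p+\frac12q\|^2+\varepsilon\|q\|^2=s\|p-\frac12G_rx\|^2+\varepsilon\|G_rx\|^2$.*

*Proof.* (1) Let $g=G_rx$ and $g'=G_{r'}x$. By (2.2), $\langle g/r-g'/r',g'-g\rangle\ge0$. Hence $\|g'-g\|^2\le(r'/r-1)\langle g,g'-g\rangle$.

(2) For every $r$, the zero set of $G_r$ is $GEP(\Upsilon,A)$. The mapping $I-G_\mu$ is nonexpansive, so this set is closed and convex. By (1), $G_\mu x_n\to0$, and demiclosedness applies.

(3) The first inequality in (2.3) follows from inverse strong monotonicity and $r\le s\mu$. The second is (2.2). Both expressions for $Q$ equal $s\|p\|^2+s\langle p,q\rangle+\|q\|^2$, so
$$D_r(x)=Q+s\langle p,x-z-p\rangle+\langle q,x-z-sp-q\rangle.$$
Since $p(z)=q(z)=0$, the last two terms are nonnegative by (2.3). □

Given nonexpansive $S_i:\mathscr C\to\mathscr C$ and weights $0<\gamma_i\le l<1$, set
$$U_{n,n+1}=I,\qquad U_{n,i}=\gamma_iS_iU_{n,i+1}+(1-\gamma_i)I,\qquad W_n=U_{n,1}.$$
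We exclude $\gamma_i=0$, since $S_i$ would then be absent from the algorithm.

**Lemma 2.3.** [12, 13] *If $F=\bigcap_iFix(S_i)\ne\emptyset$, then each $W_n$ is nonexpansive and fixes the points of $F$. The $W_n$ converge, uniformly on bounded sets, to a nonexpansive $W$ with $Fix(W)=F$.*

The next lemma is a known variant of Xu's lemma [14]; compare [15].

**Lemma 2.4.** *Let $\Phi_n,E_n\ge0$ and $e_n\in(0,1)$, with $e_n\to0$ and $\sum e_n=\infty$. Suppose that, for some $M$ and all large $n$,*
$$\Phi_{n+1}\le(1-e_n)\Phi_n-E_n+e_n\xi_n,\qquad\xi_n\le M(1+\sqrt{\Phi_n}).$$
*Then $\{\Phi_n\}$ is bounded. If also $\limsup\xi_n\le0$ along every subsequence on which $E_n\to0$, then $\Phi_n\to0$.*

*Proof.* We have $\xi_n\le\frac12\Phi_n+M'$ for some $M'$, so $\Phi_{n+1}\le\max\{\Phi_n,2M'\}$ for large $n$. Thus $\Phi_n$ and $\xi_n$ are bounded above. If $\xi_n-E_n/e_n\ge\epsilon>0$ on a subsequence, then $E_n\to0$ and $\xi_n\ge\epsilon$ on it, contrary to the hypothesis. Hence $\Phi_{n+1}\le(1-e_n)\Phi_n+e_n\xi_n'$ with $\limsup\xi'_n\le0$. By [14], this forces $\Phi_n\to0$. □

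Our counterexamples use *linear data*. By this we mean that $\mathscr C=\mathscr H$ is finite-dimensional, $f=0$, the $A_j$ are linear, $W_n=W$ is linear, and
$$\Upsilon_j(x,y)=\langle L_jx,y-x\rangle$$
with $L_j$ linear and monotone. Then (C1)–(C4) hold, $T_{r,j}=(I+rL_j)^{-1}$ and $0\in\Omega$. Put $B_r=aI+\lambda W\mathcal T_r$, where $W=I$ in the case of (1.2).

**Lemma 2.5.** *Take linear data and a periodic sequence $\{r_n\}$. Suppose that the product of the $B_{r_n}$ over one period has spectral radius greater than $1$. Then, for some $x_1$ and $n_0\ge1$, the iterates with $\beta_n=a$ and $\alpha_n=1/(n+n_0)$ are unbounded.*

*Proof.* We use the classical invariant cone argument. Call the product $B$. Choose $1<\sigma_1<\sigma_2$ below its spectral radius so that no eigenvalue has modulus in $[\sigma_1,\sigma_2]$. There are an invariant splitting $x=x_++x_-$, with nontrivial first summand, and a norm $|x|=\max\{|x_+|,|x_-|\}$ such that $|Bx_+|\ge\sigma_2|x_+|$ and $|Bx_-|\le\sigma_1|x_-|$.

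For large $n_0$, the linear map produced by any one period of the algorithm is within $(\sigma_2-\sigma_1)/2$ of $B$. It therefore preserves the cone $|x_-|\le|x_+|$, and on that cone it multiplies $|x_+|$ by at least $(\sigma_1+\sigma_2)/2>1$. □

As in [9], we describe planar examples by complex numbers. Identify $\mathbb R^2$ with $\mathbb C$, and for $s>0$ put
$$U(s)=\Big\{\frac{1-sp}{1+m}:\ \operatorname{Re}p\ge|p|^2,\ \operatorname{Re}m\ge0\Big\}.$$

**Lemma 2.6.** *Let $u_j\in U(r/\mu_j)$ and $u_*=\frac1k\sum_ju_j$. There are linear data on $\mathbb C$, with moduli $\mu_j$ and with each $L_j$ a complex scalar, of each of the following kinds:*

*(a) $\mathcal T_r$ is multiplication by $u_*$;*

*(b) (G) holds and $\mathcal T_r1=u_*$.*

*Furthermore, for all small real $\eta$, the set $U(s)$ contains points with imaginary part exactly $\eta$ of the forms*
$$1+\mathrm i\eta-\Big(1-\frac s4\Big)\eta^2+O(\eta^3),\tag{2.5}$$
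$$1-s+\mathrm i\eta+\frac{3s-4}{4(s-1)^2}\eta^2+O(\eta^3)\qquad(\text{if }s>1).\tag{2.6}$$

*Proof.* Let $p_j,m_j$ represent $u_j$, and take $L_j=m_j/r$. For (a), let $A_j$ be multiplication by $p_j/\mu_j$. For (b), let
$$A_jx=\frac{\langle p_j,x\rangle}{\mu_j\operatorname{Re}p_j}\,p_j,$$
with $A_j=0$ if $p_j=0$. This map is symmetric, $0\le A_j\le I/\mu_j$, and $A_j1=p_j/\mu_j$.

For real $t$, the choice $p=\mathrm it/(2+\mathrm it)$, $m=\mathrm i(1-s/2)t$ gives the point $1-\mathrm it-(1-s/4)t^2+O(t^3)$. Parametrizing this curve by its imaginary part gives (2.5). The substitution $p\mapsto1-p$ shows that $U(s)=(1-s)\,U\big(\frac s{s-1}\big)$ for $s>1$. This turns (2.5) into (2.6). □

## 3. Main Results

**Theorem 3.1.** *Let $\Upsilon_1,\dots,\Upsilon_k$ satisfy (C1)–(C4), let $A_1,\dots,A_k$ satisfy (G), and let $\Omega\ne\emptyset$. Assume (P1), (P2) and*
$$d<4\mu_1,\qquad\frac\lambda k\sum_{j=1}^k\max\Big\{\frac d{\mu_j},\frac43\Big\}<2.\tag{3.1}$$
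*Then the sequence generated by (1.2) converges strongly to $z=P_\Omega f(z)$.*

Adding a Bregman distance of the potential to $\|x-z\|^2$ is a known device for a single forward-backward flow [16]. Lyapunov functions built from function values and quadratic forms are used systematically in [17, 18]. For a system, the displacement $x_{n+1}-x_n$ need not be parallel to any individual residual. We therefore need the inequality (3.3) below, which holds for an arbitrary displacement and can be averaged over $j$.

*Proof.* **Step 1. An inequality for one problem.** Drop the index $j$. Let $4/3\le s<4$ and $r\le s\mu$, and use the notation of Lemma 2.2. Put
$$\tau=s-1,\qquad\nu=\frac{2-s}{2\tau},\qquad\phi_r(x)=r\big(\varphi(x)-\varphi(z)-\langle Az,x-z\rangle\big),$$
and define
$$V_r(x)=\phi_r(x)+2\varepsilon\langle p,q\rangle+\frac\varepsilon{2\tau}\|q\|^2.\tag{3.2}$$
The gradient of $\phi_r$ is $s$-Lipschitz and equals $sp$ on $\mathscr C$. So (2.1) gives $\phi_r\ge\frac s2\|p\|^2$. Since $4\varepsilon\tau=s-(s-2)^2\le s$, it follows that $V_r\ge0$.

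We claim that, for $x,x+h\in\mathscr C$ and $0<\kappa\le1$,
$$V_r(x+h)-V_r(x)\le\kappa D_r(x)+2\langle G_rx,h\rangle+s\Big(\frac1\kappa-\frac14\Big)\|h\|^2.\tag{3.3}$$
Let $v=h-\hat p$. Inequality (2.1), with $y=x+h$, gives
$$\phi_r(x+h)-\phi_r(x)\le s\langle p,h\rangle+\tfrac s2\|h\|^2-\tfrac s2\|v\|^2.$$
Expand the other terms of (3.2), and use $G_rx=sp+q$ and $1/\tau=1+2\nu$. This yields
$$V_r(x+h)-V_r(x)-2\langle G_rx,h\rangle\le\langle p+\tfrac12q,\,2\varepsilon\hat q-sh\rangle+2\varepsilon\langle q,\nu\hat q-v\rangle+Z,$$
where
$$Z=\tfrac s2\|h\|^2-\tfrac s2\|v\|^2+2\varepsilon\langle h-v,\hat q\rangle+\tfrac\varepsilon{2\tau}\|\hat q\|^2.$$
By Young's inequality, the right-hand side is at most $\kappa Q+Y/\kappa+Z$, where
$$Y=\frac1{4s}\|sh-2\varepsilon\hat q\|^2+\varepsilon\|v-\nu\hat q\|^2.$$
We have $Q\le D_r(x)$ and $Y/\kappa+Z=(1/\kappa-1)Y+(Y+Z)$. So (3.3) follows once we show
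$$Y+Z\le\tfrac{3s}4\|h\|^2\qquad\text{and}\qquad Y\le s\|h\|^2.\tag{3.4}$$

By (2.3), the number $X=\langle\hat q,sv-\tau h-\hat q\rangle$ is nonnegative. Expansion gives
$$Y+\frac\varepsilon\tau X=\frac s4\|h\|^2+\varepsilon\|v\|^2-2\varepsilon\langle\hat p,\hat q\rangle+\varepsilon\Big(\frac\varepsilon s+\nu^2-\frac1\tau\Big)\|\hat q\|^2.\tag{3.5}$$
Adding $Z$ cancels the mixed term. Since $\frac\varepsilon s+\nu^2-\frac1{2\tau}=\frac{4-3s}{4s\tau^2}$, we obtain
$$Y+Z+\frac\varepsilon\tau X=\frac{3s}4\|h\|^2-\frac{3s-4}4\Big(\|v\|^2+\frac\varepsilon{s\tau^2}\|\hat q\|^2\Big).$$
As $4/3\le s<4$, this proves the first part of (3.4).

For the second part, (2.3) gives
$$\|\hat p\|^2+\|v\|^2\le\|h\|^2,\qquad\|\hat q\|\le\|v-\tau\hat p\|\le\max\{1,\tau\}\|h\|.$$
If $s\ge2$, then $2\varepsilon\tau\le s/2$, $1+|\nu|\tau=s/2$ and $\varepsilon s\le1$. Hence
$$Y\le\Big(\frac{9s}{16}+\frac{\varepsilon s^2}4\Big)\|h\|^2\le s\|h\|^2.$$
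If $4/3\le s\le2$, then $0\le\nu\le1$ and $\varepsilon^2/s\le1/3$. Inserting $-2\langle\hat p,\hat q\rangle\le\|\hat p\|^2+\|\hat q\|^2$ into (3.5) gives
$$Y\le\|h\|^2+\varepsilon\Big(\frac\varepsilon s+\nu^2-2\nu\Big)\|\hat q\|^2\le\frac43\|h\|^2\le s\|h\|^2.$$
This proves (3.3).

**Step 2. Dependence on $r$.** From now on, $M$ denotes constants independent of $x$ and $n$, and of $r,r'\in[c,d]$. Keep $s\ge d/\mu$ fixed. By (2.4), convexity and $\varepsilon>0$,
$$\|p\|^2+\|q\|^2+\|G_rx\|^2\le MD_r(x),\qquad0\le\phi_r(x)\le s\langle p,x-z\rangle\le MD_r(x).$$
Both $p$ and $\phi_r$ are proportional to $r$. By Lemma 2.2(1), replacing $r$ by $r'$ changes $q$ by at most $M|r'-r|\sqrt{D_r(x)}$ in norm. Consequently,
$$|V_{r'}(x)-V_r(x)|\le M|r'-r|D_r(x),\qquad V_{r'}(x)\le MD_r(x).\tag{3.6}$$

**Step 3. Descent for the system.** Apply Steps 1 and 2 to the $j$th problem with $s_j=\max\{d/\mu_j,4/3\}$. A bar denotes the average over $j$. Put $\delta=2-\lambda\bar s>0$ and $K=\lambda^{-1}+\delta$. For $n\ge2$, let
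$$g_n=x_n-\omega_n,\qquad D_n=\langle g_n,x_n-z\rangle,\qquad\Phi_n=\frac K2\|x_n-z\|^2+\bar V_{r_{n-1}}(x_n).$$
Thus $g_n=\bar G_{r_n}x_n$ and $D_n=\bar D_{r_n}(x_n)$. Write
$$t_n=(1-\beta_n)(1-\alpha_n),\qquad e_n=(1-\beta_n)\alpha_n,\qquad y_n=f(x_n)-x_n.$$
Then $h_n:=x_{n+1}-x_n=-t_ng_n+e_ny_n$. For large $n$ we have $t_*\le t_n\le\lambda$, where $t_*=(1-b)/2$.

Average (3.3) with $\kappa=\kappa_n:=t_n/\lambda$, and use (3.6). This gives
$$\begin{aligned}\Phi_{n+1}-\Phi_n\le{}&\big(\kappa_n+M|r_n-r_{n-1}|\big)D_n+K\langle x_n-z,h_n\rangle+2\langle g_n,h_n\rangle\\&+\Big(\frac K2+\frac{\bar s}{\kappa_n}-\frac{\bar s}4\Big)\|h_n\|^2.\end{aligned}$$
Substitute the expression for $h_n$. The coefficient of $D_n$ becomes $-\delta t_n+M|r_n-r_{n-1}|$. By (P2), it is at most $-\delta t_*/2$ for large $n$. The coefficient of $\|g_n\|^2$ becomes
$$-\delta t_n\Big(1-\frac{\kappa_n}4-\frac{t_n}2\Big)\le-\frac{\delta t_*}4.$$
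The remaining terms are $Ke_n\langle x_n-z,y_n\rangle$ and terms bounded by $M(e_n\|g_n\|\|y_n\|+e_n^2\|y_n\|^2)$. Young's inequality now gives, for large $n$,
$$\Phi_{n+1}\le\Phi_n-\frac{\delta t_*}2D_n+Ke_n\langle x_n-z,y_n\rangle+Me_n^2\|y_n\|^2.\tag{3.7}$$

**Step 4. Strong convergence.** We have $\|y_n\|\le2\|x_n-z\|+\|f(z)-z\|$ and
$$\langle x_n-z,y_n\rangle\le-(1-\theta)\|x_n-z\|^2+\langle f(z)-z,x_n-z\rangle.$$
Also $0\le\Phi_n-\frac K2\|x_n-z\|^2\le MD_n$, by (3.6). Since $e_n\to0$, inequality (3.7) implies, for large $n$,
$$\Phi_{n+1}\le\big(1-(1-\theta)e_n\big)\Phi_n-\frac{\delta t_*}4D_n+e_n\big(K\langle f(z)-z,x_n-z\rangle+Me_n\big).$$
By the first part of Lemma 2.4, $\{x_n\}$ is bounded.

Suppose that $D_n\to0$ along a subsequence. By (2.4), all $k$ residuals tend to zero along it. By Lemma 2.2(2), its weak cluster points lie in $\Omega$. Since $z=P_\Omega f(z)$, we get $\limsup\langle f(z)-z,x_n-z\rangle\le0$ along that subsequence. Lemma 2.4 gives $\Phi_n\to0$, and so $x_n\to z$. □

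The next theorem shows that the constants $2$, $4$ and $4/3$ in (3.1) all come from actual obstructions.

**Theorem 3.2.** *Let $k\ge2$, $r>0$ and $s_j=r/\mu_j$. Then $R_\nabla<r$ in each of the following cases:*

*(i) $\frac\lambda k\sum_j\max\{s_j,1\}>2$;*

*(ii) $s_1+s_2>8$, or $s_1>\frac{4k}{k-1}$;*

*(iii) $\frac\lambda k\sum_js_j=2$, and either $s_{k-1}<\frac43$ or $s_k<\frac43-\frac1{12(k-1)}$.*

*In each case, unbounded iterates occur in $\mathbb R^2$, with quadratic potentials and a constant step smaller than $r$.*

*Proof.* It suffices to find $u_j\in U(s_j)$ whose mean $u_*$ is real and satisfies $|1-\lambda(1-u_*)|>1$. Indeed, for the data of Lemma 2.6(b), the number $1-\lambda(1-u_*)$ is then an eigenvalue of $B_r$. By continuity, $B_{r'}$ has spectral radius greater than $1$ for some $r'<r$, and Lemma 2.5 applies.

(i) Take $u_j=1-s_j$ if $s_j\ge1$, and $u_j=1/(1+m)$ otherwise. As $m\to+\infty$, the number $1-u_*$ tends to $\frac1k\sum_j\max\{s_j,1\}>2/\lambda$.

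(ii) There is $\xi\in\mathbb R^k$ with
$$\sum_j\xi_j=0,\qquad\sum_j(4-s_j)\xi_j^2<0.$$
In the first case take $\xi=(1,-1,0,\dots,0)$, and in the second take $\xi=(k-1,-1,\dots,-1)$. Choose $u_j$ from (2.5) with imaginary part $\xi_j\eta$. For small $\eta\ne0$, the mean $u_*$ is real and greater than $1$.

(iii) We need a real mean $u_*<1-\frac1k\sum_js_j$. If $s_k<1$, case (i) applies.

Suppose that $s_k>1$, and put $c_j=(3s_j-4)/(s_j-1)^2$. Then $c_j\le9/4$ for all $j$. If $s_{k-1}<4/3$, take $\xi=(0,\dots,0,1,-1)$. Under the other hypothesis, $c_k<-\frac9{4(k-1)}$, and we take $\xi=(-1,\dots,-1,k-1)$. In both cases $\sum_j\xi_j=0$ and $\sum_jc_j\xi_j^2<0$. The points (2.6) with imaginary parts $\xi_j\eta$ have the required mean for small $\eta\neq0$.

Finally, suppose that $s_k=1$. The choice $p=\mathrm i/(\eta+\mathrm i)$, $m=\mathrm i/\eta$ shows that $U(1)$ contains
$$u_k=\frac{\eta^2}{(\eta+\mathrm i)^2}=-\eta^2+O(\eta^3).$$
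Since $s_1\ge2$, we can choose $u_1$ from (2.6) with $\operatorname{Im}u_1=-\operatorname{Im}u_k$. Then $\operatorname{Re}u_1=1-s_1+O(\eta^6)$. Taking $u_j=1-s_j$ for the other indices gives the required mean. □

We now show that the bound falls back to the averagedness threshold if (G) or (P2) is removed, or if the mappings $W_n$ are present.

**Theorem 3.3.** *For every $k\ge2$ and all moduli $\mu_1,\dots,\mu_k$,*
$$R=R_\nabla^0=\rho(\lambda)\quad(0\le a<1),\qquad R_W=\rho(1)\quad(0<a<1).$$
*Convergence below these bounds needs neither (G) nor (P2), and imposing (G) does not increase $R_W$. For every $d>\rho(\lambda)$, algorithm (1.2) has unbounded iterates for some linear data on $\mathbb R^4$ satisfying (G), with a periodic step sequence taking two values in $(0,d]$.*

*Proof.* **Step 1. Convergence.** Let $d<4\mu_1$. Apply Lemma 2.2 with $s_j=d/\mu_j$, and keep the notation $g_n,D_n,t_n,e_n,y_n$ of the proof of Theorem 3.1. By (2.4) and the Cauchy–Schwarz inequality,
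$$\|g_n\|^2\le\ell(d)D_n.\tag{3.8}$$

For (1.2) with $d<\rho(\lambda)$, put $\delta=2-\lambda\ell(d)>0$. Then
$$\|x_{n+1}-z\|^2\le\|x_n-z\|^2-\delta t_nD_n+2e_n\langle x_n-z,y_n\rangle+2e_n\|g_n\|\|y_n\|+e_n^2\|y_n\|^2.$$
By (3.8) and Young's inequality, (3.7) holds with $K=2$ and $\Phi_n=\|x_n-z\|^2$. Step 4 of the proof of Theorem 3.1 gives $x_n\to z$.

For (1.1) with $d<\rho(1)$, put $\delta=2-\ell(d)>0$ and $z_n=\alpha_nf(W_nx_n)+(1-\alpha_n)\omega_n$. By (3.8), $\|\omega_n-z\|^2\le\|x_n-z\|^2-\delta D_n$. Hence $\|z_n-z\|\le\|x_n-z\|+\|f(z)-z\|$, and
$$\|z_n-z\|^2\le\alpha_n\theta^2\|x_n-z\|^2+(1-\alpha_n)\|\omega_n-z\|^2+2\alpha_n\langle f(z)-z,z_n-z\rangle.$$
The identity for the squared norm of a convex combination now gives
$$\|x_{n+1}-z\|^2\le\big(1-(1-\theta^2)e_n\big)\|x_n-z\|^2-E_n+2e_n\langle f(z)-z,z_n-z\rangle,$$
where $E_n=\delta t_nD_n+a(1-b)\|W_nz_n-x_n\|^2$.

By Lemma 2.4, the iterates are bounded. Along a subsequence with $E_n\to0$, all $k$ residuals tend to zero, $z_n-x_n\to0$, and $x_n-Wx_n\to0$ by Lemma 2.3. Its weak cluster points therefore lie in $\Omega$. Lemma 2.4 gives $x_n\to z$.

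**Step 2. A planar example for $R$.** Let $\rho(\lambda)<r<4\mu_1$. Put $\ell=\ell(r)$ and $\varepsilon_j=1-r/(4\mu_j)$. Choose $u_j\in U(r/\mu_j)$ from (2.5) with imaginary part $\eta/\varepsilon_j$. Then $u_*=1+\mathrm i\ell\eta-\ell\eta^2+O(\eta^3)$. The number $\zeta=a+\lambda u_*$ satisfies
$$|\zeta|^2=1+\lambda\ell(\lambda\ell-2)\eta^2+O(\eta^3)>1\tag{3.9}$$
for small $\eta\ne0$. Fix such an $\eta$. For the data of Lemma 2.6(a), $B_r$ is multiplication by $\zeta$. Lemma 2.5 gives $R\le r$, so $R=\rho(\lambda)$.

**Step 3. A four-dimensional example for $R^0_\nabla$.** Realize the same points $u_j$ by Lemma 2.6(b). Denote these planar data by $A_j^0$ and $L^0_j=m_j/r$, and their iteration map by $B_r^0$. Thus $B_r^01=\zeta$. Write $\zeta=|\zeta|e^{\mathrm i\psi}$ with $0<\psi\le2\pi$. We enlarge the system so that a run of short steps undoes the rotation through $\psi$.

Since $k\ge2$, there are real $\xi_j$ with $\sum_j\xi_j=0$ and $\sum_j\xi_j^2=k$. For $\sigma>0$, define on $\mathbb C^2=\mathbb R^4$
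$$A_j=A_j^0\oplus0,\qquad L_j=(L_j^0\oplus0)+\mathrm i\sigma^{-3}v_jv_j^{\mathsf T},\qquad v_j=(\sigma\xi_j,1)^{\mathsf T}.$$
The added term is skew, so $L_j$ is monotone. Hypothesis (G) holds with the same moduli.

First consider a step of length $r$. With $N_j=\operatorname{diag}(1+m_j,1)$, the rank-one inversion formula gives
$$(I+rL_j)^{-1}=N_j^{-1}-\frac{N_j^{-1}v_jv_j^{\mathsf T}N_j^{-1}}{\sigma^3/(\mathrm ir)+v_j^{\mathsf T}N_j^{-1}v_j}\longrightarrow\operatorname{diag}\Big(\frac1{1+m_j},0\Big)\quad(\sigma\to0).$$
Therefore $B_r\to B_r^0\oplus aI$.

Next consider short steps. By the choice of $\xi$,
$$\Lambda:=\frac1k\sum_j(L_j+A_j)=\Lambda_0+\mathrm i\operatorname{diag}(\sigma^{-1},\sigma^{-3}),$$
where $\Lambda_0$ is monotone and independent of $\sigma$. For fixed $\sigma$ we have $B_c=I-\lambda c\Lambda+O(c^2)$. Taking $c=\psi\sigma/(\lambda N)$, we get
$$B_c^N\longrightarrow e^{-\psi\sigma\Lambda}\quad(N\to\infty).$$
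Both $-\Lambda$ and $-(\Lambda-\Lambda_0)$ generate contraction semigroups. Duhamel's formula therefore gives
$$\big\|e^{-\psi\sigma\Lambda}-\operatorname{diag}(e^{-\mathrm i\psi},e^{-\mathrm i\psi/\sigma^2})\big\|\le\psi\sigma\|\Lambda_0\|.$$

Choose $\sigma$ small with $\psi/\sigma^2\in2\pi\mathbb Z$, and then choose $N$ large, so that also $c<r$. In this way $B_c^NB_r$ can be made arbitrarily close to
$$(e^{-\mathrm i\psi}B_r^0)\oplus aI.$$
This map has the eigenvector $(1,0)$, with eigenvalue $|\zeta|>1$. Apply Lemma 2.5 to the period consisting of one step $r$ followed by $N$ steps $c$. It gives $R_\nabla^0\le r$, so $R^0_\nabla=\rho(\lambda)$.

**Step 4. A planar example for $R_W$.** Let $\rho(1)<r<4\mu_1$. The computation (3.9), with $\lambda$ replaced by $1$, gives points $u_j$ with $|u_*|>1$. Use the data of Lemma 2.6(b), which satisfy (G).

Let $S_1$ be multiplication by $|u_*|/u_*$, let $S_i=I$ for $i\ge2$, and let $\gamma_i=l$ for all $i$. Then $W_n=lS_1+(1-l)I$. As $l\uparrow1$, the map $B_r$ tends to $aI+\lambda S_1\mathcal T_r$, which has the eigenvalue $a+\lambda|u_*|>1$. For $l$ close to $1$, Lemma 2.5 gives $R_W\le r$. Hence $R_W=\rho(1)$. □

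## 4. Applications and Numerical Examples

We first combine Theorems 3.1 and 3.2 to obtain the harmonic mean rule.

**Corollary 4.1.** *Let $k\ge2$. Then $R_\nabla\le2\mu_H/\lambda$, with equality whenever (1.3) holds. If $\mu_1=\mu_2$ and $\mu_{k-1}=\mu_k$, equality holds if and only if (1.3) holds. For arbitrary moduli, equality implies*
$$\frac{k-1}{2k}\,\mu_H\le\lambda\mu_j\le\frac{24(k-1)}{16k-17}\,\mu_H,\qquad j=1,\dots,k.$$

*Proof.* The upper bound follows from Theorem 3.2(i). Put $r=2\mu_H/\lambda$ and $s_j=r/\mu_j$. Then $\frac\lambda k\sum_js_j=2$, and (1.3) says that every $s_j$ lies in $[4/3,4]$.

Suppose this holds, and let $d<r$. Then $d<4\mu_1$ and $\max\{d/\mu_j,4/3\}\le s_j$. The last inequality is strict for $j=1$, because $s_1\ge2$. So (3.1) holds, and Theorem 3.1 gives $R_\nabla\ge r$.

The necessary conditions are Theorem 3.2(ii) and (iii) at this value of $r$. □

When the smallest modulus is repeated, Theorem 3.1 is optimal within a factor $6/5$, however widely the other moduli are spread.

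**Corollary 4.2.** *Let $\mu_1=\mu_2$, and let $d_*$ be the supremum of the numbers $d$ satisfying (3.1). Then*
$$d_*\le R_\nabla\le\min\{\tfrac65d_*,\,4\mu_1\}.$$
*In particular, $R_\nabla=4\mu_1$ if $a\ge1/2$.*

*Proof.* Theorems 3.1 and 3.2(ii) give $d_*\le R_\nabla\le4\mu_1$. If $a\ge1/2$, then $d_*=4\mu_1$.

Suppose that $\frac65d_*<4\mu_1$. Then $d_*/\mu_j\le10/3$ for all $j$, and the mean of the numbers $\max\{d_*/\mu_j,4/3\}$ equals $2/\lambda$. For $0\le s\le10/3$,
$$\max\{\tfrac65s,1\}\ge\tfrac32\max\{s,\tfrac43\}-1.$$
So the mean of the numbers $\max\{\frac65d_*/\mu_j,1\}$ is at least $3/\lambda-1\ge2/\lambda$. Theorem 3.2(i) then applies to every $r>\frac65d_*$. □

**Example 4.3.** Take $(\mu_1,\mu_2,\mu_3)=(1,3,3)$ and $a=1/10$. Then $\mu_H=9/5$, and (1.3) holds. The bound of [4] is $2$, whereas
$$R_W=\frac{17-\sqrt{73}}3\approx2.82,\qquad R=R_\nabla^0=3,\qquad R_\nabla=4.$$
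Thus, for $3<d<4$, algorithm (1.2) converges for all gradient systems under (P1) and (P2). It can diverge if either (G) or (P2) is dropped.

**Example 4.4.** This example shows that no amount of damping removes the barrier $4\mu_1$. On $\mathscr C=\mathbb C$, let $k=2$ and
$$\varphi_{1,2}(x)=\frac{(\operatorname{Re}x\pm3\operatorname{Im}x)^2}{20},\qquad\Upsilon_{1,2}(x,y)=\mp\frac2{15}\langle\mathrm ix,y-x\rangle.$$
Here $\mu_1=\mu_2=1$ and $0\in\Omega$. With $r=5$, the two forward-backward steps send $1$ to $(27\mp21\mathrm i)/26$. For $f=0$ and $x_1=1$, algorithm (1.2) becomes
$$x_{n+1}=\Big(\beta_n+\frac{27}{26}(1-\beta_n)(1-\alpha_n)\Big)x_n.$$
Hence $x_n\to\infty$ for all $\{\alpha_n\}$ and $\{\beta_n\}$ allowed by (P1).

**Example 4.5.** The numerical example of [4] uses the gradients $A_jx=jx$ for $1\le j\le100$. Their moduli are $1,\frac12,\dots,\frac1{100}$, so the proof in [4] covers $d<0.02$. We have
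$$\frac1{100}\sum_{j=1}^{100}\max\Big\{\frac j{25},\frac43\Big\}=2.2356.$$
For these moduli and any $a\in[0.11,1)$, Theorems 3.1 and 3.2(ii) give
$$0.04\le R_\nabla\le\frac8{199}<0.0403.$$
So the step bound for (1.2) can be doubled. No theorem covering all gradient systems with these moduli can add another one percent.
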